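\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xmin}{x^{\star}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\xinter}{x^{\sharp}}
\newcommand{\dy}{\delta_y}
\newcommand{\dA}{\delta_A}
\newcommand{\Dy}{\Delta_y}
\newcommand{\DA}{\Delta_A}
\newcommand{\qA}{\overline{A}}
\newcommand{\qy}{\overline{y}}
\newcommand{\hk}{\widehat{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of support recovery from perturbed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fosson, Cerone and Regruto recover a sparse vector from a linear system with bounded errors in all the data by first estimating its signs and then solving a linear program. Their main theorem gives conditions under which this program identifies the support, and its proof rests on the dual of a second, auxiliary program. In this paper, we prove the theorem in a few lines, with the same constants, from the triangle and Cauchy--Schwarz inequalities. We also show by an example that their condition for the estimation of the signs is not sufficient as stated, and we prove a corrected version.
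\end{abstract}

\section{Introduction}\label{sec:intro}
In errors-in-variables regression, one has to solve $Ax=y$ when neither $A\in\R^{m,n}$ nor $y\in\R^m$ is known exactly. This is the normal situation in system identification, where $A$ is built from measured inputs and outputs. When $m<n$, sparsity of $x$ can compensate for the missing equations, and $\ell_1$ minimization is the standard way to exploit it \cite{don01,can06,fou13}.

For bounded errors in $A$, Rosenbaum and Tsybakov \cite{ros10,ros11} minimize $\|x\|_1$ under a tolerance on the residual that grows with $\|x\|_1$. Cerone, Fosson and Regruto \cite{cer19} obtain a linear program (LP) of this type when the signs of $x$ are given. In \cite{fos20}, the same authors add a preliminary $\ell_2$ stage that estimates the signs. The final guarantee for their method is \cite[Theorem 2]{fos20}: if the signs are right, the errors are small, and the columns indexed by the support are weakly correlated with each other and with the rest, then thresholding the LP solution returns the support.

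The only proof of this theorem that we know of is the original one, which is by contradiction. It supposes that some component of the error is large, writes an auxiliary LP for the absolute values of the error, passes to the dual, and constructs a dual point with two free parameters. Feasibility of this point is checked separately for a large component inside and outside the support.

\subsection{Contribution}
We give a direct proof of \cite[Theorem 2]{fos20}, see Theorem \ref{th:l1}. It starts from the remark that every component of the error, inside or outside the support, is bounded by one number, the $\ell_1$ norm of the error on the support. Adding up one triangle inequality for each index of the support bounds this number. The auxiliary LP, its dual, the free parameters and the two cases are then unnecessary.

The tools are classical. Inequalities \eqref{cone} and \eqref{tube} below are the cone and tube constraints of \cite{don01,can06}, used under matrix uncertainty as in \cite[Theorem 1]{ros10}. The summation in Lemma \ref{lem} is the one that proves Tropp's noiseless condition \cite{tro04} in \cite[Theorem 5.15]{fou13}; we apply it to a fixed support and keep the residual. Our contribution is to show that these steps yield the whole theorem, with its constants.

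We also examine the $\ell_2$ stage. Its guarantee, \cite[Theorem 1]{fos20}, is false as stated in the arXiv version, to which all our references to \cite{fos20} apply. We give a counterexample and a short proof of a corrected statement, see Theorem \ref{th:l2}. Theorem \ref{th:l1} does not depend on this part.

Sections \ref{sec:ps} and \ref{sec:alg} recall the model and the method. The proofs are in Section \ref{sec:an}, and Section \ref{sec:con} concludes.

\section{Problem statement}\label{sec:ps}
We keep the setting of \cite{fos20}. The unknown $\xtrue\in\R^n$ has support $S$, of size $k$ with $1\le k<n$, and
\[
c:=\min_{i\in S}|\xtrue_i|,\qquad d:=\max_{i\in S}|\xtrue_i|.
\]
With $y=A\xtrue$, the data are
\begin{equation}\label{model}
\qy=y+\dy,\qquad \qA=A+\dA,\qquad \|\dy\|_\infty\le\Dy,\qquad \|\dA\|_\infty\le\DA,
\end{equation}
where $\Dy,\DA>0$ are known and $\|\cdot\|_\infty$ is the largest absolute value of an entry. The matrix $\qA\in\R^{m,n}$ has rank $m<n$ and columns of unit $\ell_2$ norm. The task is to find $S$.

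We write $M_i$ for the $i$th column of a matrix $M$, and $v_S$ for the restriction of a vector $v$ to $S$. The complement of $S$ is $S^c$.

\section{$\ell_2+\ell_1$ approach}\label{sec:alg}
The $\ell_2$ stage of \cite{fos20} computes, for a small $\lambda>0$, the solution $\xinter$ of
\begin{equation}\label{p:tik}
\min_{x\in\R^n}\ \|\qA x-\qy\|_2^p+\lambda\|x\|_2^2,
\end{equation}
and chooses $s\in\{-1,1\}^n$ with $s_i\xinter_i\ge0$ for all $i$. We allow $p\in\{1,2\}$, since \cite{fos20} states the problem with $p=1$ and uses the closed-form solution for $p=2$. We call $s$ \emph{correct} if $s_i\xtrue_i>0$ for all $i\in S$.

The $\ell_1$ stage computes a solution $\xmin$ of
\begin{equation}\label{p:lp}
\min_{x\in F}\ \|x\|_1\quad\text{s. t.}\quad s_ix_i\ge0,\quad i=1,\dots,n,
\end{equation}
where
\[
F:=\{x\in\R^n:\ \|\qA x-\qy\|_\infty\le\Dy+\DA\|x\|_1\}.
\]
In the non-negative variables $s_ix_i$, this is exactly the LP of \cite[Section 3.1]{fos20}. The estimated support is $\{i:|\xmin_i|\ge\tau\}$, for a threshold $0<\tau\le c/2$.

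Since $\qA\xtrue-\qy=\dA\xtrue-\dy$, we have $\xtrue\in F$. Thus $\xtrue$ is feasible for Problem \eqref{p:lp} whenever $s$ is correct.

\section{Analysis of $\ell_2+\ell_1$ approach}\label{sec:an}
We treat the stages in the order in which they are run. The main proof is in Section \ref{sec:l1}, which can be read first.

\subsection{Analysis of $\ell_2$ stage}
Let $\qA^+:=\qA^T(\qA\,\qA^T)^{-1}$, $P:=\qA^+\qA$, and $f:=\qA^+(\dy-\dA\xtrue)$. The matrix $P$ is the orthogonal projector onto the row space of $\qA$; its entry $P_{ij}$ is written $Q_i^TQ_j$ in \cite{fos20}.

\begin{theorem}\label{th:l2}
If, for each $i\in S$,
\begin{equation}\label{signcond}
d\sum_{j\in S\setminus\{i\}}|P_{ij}|+|f_i|<cP_{ii},
\end{equation}
then $s$ is correct for all sufficiently small $\lambda>0$.
\end{theorem}

\begin{proof}
The unique solution of $\qA x=\qy$ with least $\ell_2$ norm is $z:=\qA^+\qy=P\xtrue+f$. For $i\in S$, \eqref{signcond} gives $|z_i-P_{ii}\xtrue_i|<P_{ii}|\xtrue_i|$, so $z_i\xtrue_i>0$. It remains to check that $\xinter\to z$ as $\lambda\to0$. Comparing $\xinter$ with $z$ in \eqref{p:tik}, we get
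\[
\|\qA\xinter-\qy\|_2^p+\lambda\|\xinter\|_2^2\le\lambda\|z\|_2^2.
\]
Hence $\|\xinter\|_2\le\|z\|_2$ and $\qA\xinter\to\qy$. So $\xinter$ stays bounded, and its only possible limit point is $z$.
\end{proof}

\begin{remark}
In \cite[Theorem 1]{fos20}, the sum in \eqref{signcond} is replaced by $|\sum_{j\in S\setminus\{i\}}P_{ij}|$. The two agree for $k\le2$, but for $k=3$ the weaker condition is no longer sufficient. Take $\dy=0$, $\dA=0$, $\xtrue=(1,-1,1)^T$, and
\[
\qA=\begin{pmatrix}3/5&1&0\\4/5&0&-1\end{pmatrix}.
\]
The kernel of $\qA$ is spanned by $v=(5,-3,4)^T$, so
\[
P=I-\frac{vv^T}{50}=\frac1{50}\begin{pmatrix}25&15&-20\\15&41&12\\-20&12&34\end{pmatrix}.
\]
Here $c=d=1$ and $f=0$. Multiplied by $50$, the three conditions of \cite{fos20} read $5<25$, $27<41$ and $8<34$. Nevertheless, $z_1=-1/5$, so $s_1$ is wrong for all small $\lambda$. To have $k\ll m$, replace $\qA$ by the block diagonal matrix $\mathrm{diag}(\qA,I)$ and pad $\xtrue$ with zeros.
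\end{remark}

\begin{remark}
For unperturbed data, \eqref{signcond} is the weakest condition on $P$, $S$, $c$ and $d$ that ensures $z_i\xtrue_i>0$ on $S$. Indeed, if it fails at $i$, choose $\xtrue_i=c$ and, for $j\in S\setminus\{i\}$, choose $\xtrue_j=\pm d$ with $P_{ij}\xtrue_j\le0$. Then $z_i\le0$.
\end{remark}

\subsection{Analysis of $\ell_1$ stage}\label{sec:l1}
For $M\in\R^{m,n}$, let
\begin{equation}\label{gamma}
\gamma(M):=\max_{j\in S}g_j+\max_{j\in S^c}g_j,\qquad\text{where}\quad g_j:=\sum_{i\in S\setminus\{j\}}|M_i^TM_j|.
\end{equation}
For unit columns, $\gamma(M)<1$ is the fixed-support form of Tropp's condition, see \cite{gri08}. The statement of \cite[Theorem 2]{fos20} is written with $\gamma(A)$, whereas its proof works with the Gram matrix of $\qA$. We prove the theorem under either reading.

\begin{theorem}[{\cite[Theorem 2]{fos20}}]\label{th:l1}
Assume that $s$ is correct. Let $\xmin$ be any solution of Problem \eqref{p:lp}, let $\hk$ be the number of its non-zero components, and let
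\[
\phi:=\sqrt m\,\bigl(2\Dy+\DA(k+\hk)d\bigr).
\]
Let $M$ be either $\qA$ or $A$. If some $\xi>0$ satisfies
\begin{equation}\label{cond}
\phi k\le\tau\xi\qquad\text{and}\qquad\gamma(M)\le1-2\xi,
\end{equation}
then $\|\xmin-\xtrue\|_\infty<\tau$ and $\{i:|\xmin_i|\ge\tau\}=S$.
\end{theorem}

The quantity $\gamma$ enters only through the following inequality.

\begin{lemma}\label{lem}
For every $M\in\R^{m,n}$ and every $w\in\R^n$ with $\|w_{S^c}\|_1\le\|w_S\|_1$,
\[
\Bigl(\min_{i\in S}\|M_i\|_2^2-\gamma(M)\Bigr)\|w_S\|_1\le\sum_{i\in S}|M_i^TMw|.
\]
\end{lemma}

\begin{proof}
Sum over $i\in S$ the triangle inequality
\[
\|M_i\|_2^2\,|w_i|\le|M_i^TMw|+\sum_{j\ne i}|M_i^TM_j|\,|w_j|.
\]
The last terms add up to $\sum_{j=1}^ng_j|w_j|$, which is at most $\gamma(M)\|w_S\|_1$ because $\|w_{S^c}\|_1\le\|w_S\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:l1}]
Let $w:=\xmin-\xtrue$. As $\xtrue$ is feasible, $\|\xmin\|_1\le\|\xtrue\|_1\le kd$. Hence
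\begin{equation}\label{cone}
\|w_{S^c}\|_1=\|\xmin\|_1-\|\xmin_S\|_1\le\|\xtrue_S\|_1-\|\xmin_S\|_1\le\|w_S\|_1.
\end{equation}
In particular, $\|w\|_\infty\le\|w_S\|_1$. It therefore suffices to prove $\|w_S\|_1<\tau$, since then $|\xmin_i|<\tau$ outside $S$ and $|\xmin_i|>c-\tau\ge\tau$ on $S$.

Let $M=\qA$. Both $\xmin$ and $\xtrue$ belong to $F$, and $\Dy>0$, so
\begin{equation}\label{tube}
\|\qA w\|_2\le\sqrt m\,\|\qA w\|_\infty\le2\sqrt m\,(\Dy+\DA kd)<2\phi.
\end{equation}
The columns of $\qA$ have unit norm. Lemma \ref{lem}, the Cauchy--Schwarz inequality and \eqref{cond} give
\begin{equation}\label{end}
2\xi\|w_S\|_1\le k\|\qA w\|_2<2k\phi\le2\xi\tau,
\end{equation}
which proves the theorem for $M=\qA$.

For $M=A$, we repeat the last two steps, allowing for column norms that differ from $1$ by at most $\eta:=\sqrt m\,\DA$. We have $Aw=(\qA\xmin-\qy)+(\dy-\dA\xmin)$. Moreover, $\|\xmin\|_1\le(k+\hk-1)d$, because either $\hk\ge1$ or $\xmin=0$. Using also $kd\ge2\tau$, we obtain
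\[
k\|Aw\|_2\le2k\sqrt m\,(\Dy+\DA\|\xmin\|_1)<2k(\phi-\eta d)\le2(\xi-2\eta)\tau.
\]
Thus $2\eta<\xi$, while $\xi\le1/2$ by \eqref{cond}. Since $\|A_i\|_2^2\ge1-2\eta$ and $\|A_i\|_2\le1+\eta$, Lemma \ref{lem} gives
\[
2(\xi-\eta)\|w_S\|_1\le(1+\eta)k\|Aw\|_2<2(1+\eta)(\xi-2\eta)\tau\le2(\xi-\eta)\tau.\qedhere
\]
\end{proof}

\begin{remark}
The proof in \cite{fos20} uses the bound $\|\xmin\|_1\le\hk d$ without justification; $d$ bounds the components of $\xtrue$, not those of $\xmin$. The proof above does not need this bound. It remains valid if $\hk$ is replaced by any number at least $1$ and, for $M=\qA$, by any non-negative number.
\end{remark}

\begin{remark}
The error bounds in \cite[Theorem 1]{ros10}, \cite[Theorem 2]{ros11} and \cite[Theorem 2.4]{li18} do not contain Theorem \ref{th:l1}. Their assumptions concern all supports of a given size, whereas $\gamma$ ignores correlations between columns outside $S$, two of which may even coincide. For the same reason, we bound the components of $w$ outside $S$ by \eqref{cone}, and never use the corresponding rows of the Gram matrix.
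\end{remark}

\begin{remark}\label{rem:sqrt}
For $M=\qA$, the same argument gives more. The right-hand side in Lemma \ref{lem} equals $u^T\qA w$, where $u=\sum_{i\in S}\pm\qA_i$ for suitable signs, and $\|u\|_2^2\le k+\sum_{j\in S}g_j\le2k$. So the factor $k$ in \eqref{end} can be replaced by $\sqrt{2k}$. The first condition in \eqref{cond} can then be replaced by $\phi\sqrt{2k}\le\tau\xi$, which is weaker for $k\ge3$.
\end{remark}

\begin{remark}\label{rem:nosigns}
The only properties of $\xmin$ used in the proof are $\xmin\in F$ and $\|\xmin\|_1\le\|\xtrue\|_1$. Both can be obtained without estimating any sign, by solving
\begin{equation}\label{p:free}
\min_{x\in\R^n,\ t\in\R}\ t\quad\text{s. t.}\quad\|x\|_1\le t,\quad\|\qA x-\qy\|_\infty\le\Dy+\DA t,
\end{equation}
which is an LP after splitting $x$ into positive and negative parts. Indeed, a solution $(\xmin,t^\star)$ has $t^\star\le\|\xtrue\|_1$. It also has $\|\xmin\|_1=t^\star$: otherwise, a small step from $\xmin$ towards a solution of $\qA x=\qy$ would make both constraints strict, and $t^\star$ could be lowered. Hence Theorem \ref{th:l1} holds for Problem \eqref{p:free} with no assumption on the signs. A reduction to linear programming is stated for $\Dy=0$ in \cite[Section 3]{ros10}, and an auxiliary variable bounding a norm of $x$ is used in this way in \cite{bel14}.
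\end{remark}

\section{Conclusions}\label{sec:con}
The support recovery theorem of \cite{fos20} follows from the feasibility of the true vector and a sum of $k$ triangle inequalities, whether its correlation condition is imposed on the observed matrix or on the exact one. No duality is required. The short argument also improves the dependence on $k$ for the observed matrix, and applies to an LP that needs no sign information. When the signs are estimated by the $\ell_2$ stage, the condition of \cite{fos20} should be replaced by \eqref{signcond}.

\end{document}
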